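\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{On the Absence of Long Memory in\\ Tensor-Power Recurrent Models}
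\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor-power (TP) recurrent model updates its state by a homogeneous polynomial of degree $p$. Qiu et al.\ (2021) state that, for random sub-Gaussian weights and with high probability, the process generated by the model can have long memory only if $p$ exceeds a finite threshold. In this work, we prove that no degree is large enough. Under their noise assumption, for every degree, every number of hidden units and every weight tensor, a TP process with bounded second moments has exponentially decaying autocovariance. The only other condition is that the process starts in the Zariski closure of the states reachable from zero. This holds for a zero initial hidden state and for the stationary law of any irreducible TP chain, and it cannot be dropped. The result rests on a dichotomy: either the model lifts to a finite-dimensional linear recursion with i.i.d.\ coefficients, or its moments of every positive order grow faster than any exponential. We also obtain an exact criterion for bounded second moments.
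\end{abstract}

\section{Introduction}

Many time series have long memory, in the sense that their autocovariance is not summable. Recurrent neural networks (RNNs) with a contractive transition cannot generate such series \citep{zhao}. A natural remedy is to make the transition a polynomial of high degree, which amplifies large states. The \emph{tensor-power (TP) recurrent model} is a common form for several networks of this kind.

The memory of this model was studied by \citet{qiu}. Their main theorem says that, if the weights are sub-Gaussian with parameter $\sigma$ and the state has dimension $n$, then long memory requires a degree $p$ at least of order $1/(\sigma\sqrt n)$ as $\sigma\to0$. It gives no information above this threshold, nor about weights that are trained or designed. Two questions therefore remain.
\emph{Does some degree, with some choice of weights, produce long memory?}
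\emph{Which weights give a process that has an autocovariance at all?}

We answer both. First, no degree produces long memory: bounded second moments already imply exponential decay of the autocovariance (see \emph{Thm.~\ref{thm:main}}). The finite threshold thus becomes infinite, and ``random weights, with high probability'' becomes ``all weights''. We need a condition on the initial law, without which the earlier bound also fails (see Sec.~\ref{sec:disc}). Second, a TP process can keep a moment bounded only if it is a linear random-coefficient recursion in suitable polynomial coordinates (see \emph{Thm.~\ref{thm:dich}}). This reduces the existence of the autocovariance to a spectral condition (see \emph{Thm.~\ref{thm:crit}}).

The main difficulty is that the hidden units receive no noise of their own, and that the terms of the iterated polynomial can cancel, exactly or almost exactly. Showing that sample paths escape to infinity would not suffice either, since some of the models to be excluded are strictly stationary. We use instead a determinant along many trajectories driven by the same noise.

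\subsection{Related works}

\noindent\textbf{Memory of recurrent processes.}
\citet{zhao} introduce recurrent network processes. They obtain short memory when the transition obeys $\|M(\bx)\|\le a\|\bx\|+b$ with $a<1$, and they characterize geometric ergodicity in the linear case. More recently, \citet{goswami} treat echo state networks under stability assumptions, and \citet{song} bounds the memory of uniformly contractive recurrences. A non-zero TP transition with $p\ge2$ neither grows linearly nor is globally Lipschitz. For TP models, the closest result we know is still that of \citet{qiu}. Compared with these works, we assume no contraction and derive one from the existence of moments.

\medskip
\noindent\textbf{Polynomial Markov chains.}
The instability of scalar polynomial autoregressions under unbounded noise is classical; see, e.g., \citet{chan}. \citet{mokkadem} and \citet{boussama} prove geometric ergodicity of polynomial and semi-polynomial chains under a drift condition. Like them, we work on the Zariski closure of an orbit. Once the model is linearized, we follow the theory of random-coefficient autoregressions \citep{nicholls,bougerol}, where the spectral condition of Thm.~\ref{thm:crit} originates.

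\medskip
\noindent\textbf{Algebraic methods.}
The observation space, and the state-affine realization that exists when it is finite-dimensional, are due to \citet{sontag}. Our contribution is that a moment bound forces this finite dimension. The proof borrows the interpolation determinant from number theory \citep{bombieri,laurent}, together with a coefficient estimate in the manner of \citet{mahler}.

\medskip
\emph{All proofs are given in the supplementary material after the references.}

\section{Preliminaries}

This section fixes the notation, recalls the process and the known degree bound, and defines two algebraic objects attached to the model.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\rho(\cdot)$ for the spectral radius. For a random variable, $\|X\|_{L^\kappa}=(\E|X|^\kappa)^{1/\kappa}\in[0,\infty]$. We let $\N=\{0,1,\dots\}$, and $|\alpha|$ is the sum of the entries of a multi-index $\alpha$. The Zariski closure $\overline S$ of $S\subset\Cx^n$ is the common zero set of all polynomials that vanish on $S$.

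\subsection{Tensor-power recurrent network process (TP-RNP)}

Let $p,l\ge1$ and $m\ge0$ be integers, let $n=l+m$, and let $\M\in\R^{n^{p+1}}$. The state $\bs^{(t)}=(\mathbf y^{(t)},\mathbf h^{(t)})$ consists of an output in $\R^l$ and a hidden state in $\R^m$. The TP-RNP is the Markov chain
\begin{equation}\label{eq:model}
\bs^{(t)}=F(\bs^{(t-1)})+(\eps^{(t)},\mathbf 0),\qquad
F(\bs)=\M\cdot\bs^{\otimes p}=\M\times_1\bs\times_2\cdots\times_p\bs ,
\end{equation}
where the $\eps^{(t)}$ are i.i.d.\ copies of a random vector $\eps\in\R^l$. Thus $F$ is an arbitrary homogeneous polynomial map of degree $p$. A \emph{solution} is a process $\{\bs^{(t)}\}_{t\ge0}$ obeying Eq.~\eqref{eq:model}, with $\bs^{(0)}$ independent of $\{\eps^{(t)}\}_{t\ge1}$. We use the noise assumption of \citet{zhao} and \citet{qiu} throughout.

\begin{Assumption}\label{ass}
The density of $\eps$ is continuous and everywhere positive, and $\E\|\eps\|_2^2<\infty$.
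\end{Assumption}

The noise need not be centered, so a bias on the output is included.

\begin{Definition}[memory]\label{def:mem}
A second-order stationary process has short memory if its autocovariance matrices are absolutely summable, and long memory if they are not.
\end{Definition}

The statement that we improve is the following.

\begin{Theorem}[as stated by \citealp{qiu}, Thm.~2]\label{thm:qiu}
Let $\M$ be the average, over the cyclic shifts of the first $p$ indices, of a tensor $\mathcal A$ with independent, zero-mean, $\sigma^2$-sub-Gaussian entries. Under Assumption~\ref{ass}, with high probability, long memory of the TP-RNP implies
\begin{equation}\label{eq:qiu}
p\ge\frac{\log(3/2)}{2}\left(1+\sqrt{1+\frac{C_1}{n\sigma^2}-\frac{C_2}{n}}\right)-1
\end{equation}
for positive constants $C_1,C_2$.
\end{Theorem}

\subsection{Reachable states and observation space}

For $u\in\Cx^l$ let $G_u(\bs)=F(\bs)+(u,\mathbf 0)$. For a \emph{word} $w=(u_1,\dots,u_t)\in\Cx^{lt}$ of length $t\ge0$, put
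\[
G_w=G_{u_t}\circ\cdots\circ G_{u_1},\qquad \Phi_t(w)=G_w(\mathbf 0).
\]
The states reachable from zero form the set $\bigcup_t\Phi_t(\R^{lt})$. Let $V$ be its Zariski closure.

\begin{Definition}[admissible solution]
A solution is admissible if $\bs^{(0)}\in V$ almost surely.
\end{Definition}

\begin{Lemma}\label{lem:adm}
A solution is admissible in each of the following cases:
\begin{enumerate}
\item $\mathbf h^{(0)}=\mathbf 0$, with any $\mathbf y^{(0)}$;
\item the reachable set has an interior point in $\R^n$ (for example, $m=0$), with any $\bs^{(0)}$;
\item the law of $\bs^{(0)}$ is a weak limit of the laws of the chain started at zero;
\item the chain is $\varphi$-irreducible and the solution is strictly stationary.
\end{enumerate}
\end{Lemma}

Case~3 includes the stationary solution of every chain that is geometrically ergodic in the sense of \citet{zhao}.

We study a \emph{read-out} $\br^{(t)}=\bC\bs^{(t)}$, where $\bC$ is any real matrix with $n$ columns. The main choices are the whole state and the output $\mathbf y^{(t)}$. The rows of $\bC$ are regarded as linear forms.

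\begin{Definition}[observation space]
The observation space $O$ is the real vector space of functions on $V$ spanned by the constant $1$ and all $f\circ G_w$, where $f$ is a row of $\bC$ and $w$ is a real word.
\end{Definition}

\begin{Lemma}[state-affine lift, after \citealp{sontag}]\label{lem:lift}
If $\dim O=J+1<\infty$, then $O$ has a basis $1,z_1,\dots,z_J$ in which the $z_i$ are homogeneous polynomials of positive degree. With $\bz=(z_1,\dots,z_J)^\top$,
\begin{equation}\label{eq:lift}
\bz(G_u(\bs))=\bA(u)\,\bz(\bs)+\bb(u),\qquad \bC\bs=\bH\,\bz(\bs)\qquad(\bs\in V),
\end{equation}
where $\bH$ is a real matrix and the entries of $\bA(u)$ and $\bb(u)$ are real polynomials in $u$.
\end{Lemma}

If $J=0$, the read-out vanishes on $V$ and the conditions on $\bA,\bb$ below are void.

\section{Memory of TP recurrent model}

We first give the result on memory, and then the stability results from which it follows. The tensor is fixed, and no assumption is made on its size, rank or distribution.

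\subsection{Perspective from RNPs}

\begin{Theorem}[\textbf{No model degree gives long memory.}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $p,l,m,\M,\bC$ be arbitrary. If an admissible solution has $\sup_t\E\|\br^{(t)}\|_2^2<\infty$, then there are $K<\infty$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:decay}
\left|\Cov\left(\phi(\br^{(t)}),\,\psi(\br^{(t+k)})\right)\right|\le K\theta^k
\end{equation}
for all $t,k\ge0$ and all real $1$-Lipschitz functions $\phi,\psi$. In particular, no read-out of an admissible solution has long memory under Def.~\ref{def:mem}.
\end{Theorem}

For admissible solutions, Thm.~\ref{thm:main} replaces the right-hand side of \eqref{eq:qiu} by $+\infty$, with no exceptional set of weights. When the read-out is the output, no moment of the hidden state is assumed. The bound also excludes long memory of the absolute values $|\mathbf y^{(t)}[j]|$, which is the form observed in financial volatility.

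Def.~\ref{def:mem} does not apply to processes of infinite variance. Their dependence can still be measured through bounded functions, with the same conclusion.

\begin{Corollary}[\textbf{Heavy tails do not help.}]\label{cor:heavy}
Under Assumption~\ref{ass}, let an admissible solution have $\sup_t\E\|\br^{(t)}\|_2^\kappa<\infty$ for some $\kappa>0$. Then \eqref{eq:decay} holds, with suitable $K$ and $\theta<1$, for all $1$-Lipschitz $\phi,\psi$ with values in $[-1,1]$.
\end{Corollary}

\subsection{Perspective from stability analysis}

\emph{Why can a polynomial transition not slow down the decay?} The next theorem, which is the core of this work, shows that any non-linearity that cannot be removed by the lift \eqref{eq:lift} destroys all moments.

\begin{Theorem}[\textbf{A model without a linear lift has no bounded moment.}]\label{thm:dich}
Under Assumption~\ref{ass}, suppose that $\dim O=\infty$. Then, for every solution, admissible or not, and every $\kappa>0$,
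\[
\lim_{t\to\infty}\frac1t\log\E\|\br^{(t)}\|_2^\kappa=+\infty ,
\]
where the expectations may be infinite.
\end{Theorem}

This holds however light the tails of the noise are. The proof has two parts. Homogeneity lets one moment control the read-out along all bounded \emph{complex} noise words, up to an exponential factor. We then follow a determinant of $N$ observables along $N$ trajectories. It is an alternating polynomial, so its degree is much larger than $N$, and rescaling the noise turns this excess of degree into growth.

The remaining models are classified as follows.

\begin{Theorem}[\textbf{Exact criterion for bounded second moments.}]\label{thm:crit}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] Some admissible solution has $\sup_t\E\|\br^{(t)}\|_2^2<\infty$.
\item[(b)] The solution started at zero has this property.
\item[(c)] $\dim O<\infty$, the entries of $\bA(\eps)$ and $\bb(\eps)$ are square integrable, and
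\[
\rho\big(\E[\bA(\eps)\otimes\bA(\eps)]\big)<1 .
\]
\end{enumerate}
For $\bC=\mathbf I_n$, they are also equivalent to the existence of an admissible, strictly stationary, square-integrable solution.
\end{Theorem}

For the random weights of Thm.~\ref{thm:qiu}, condition (c) typically fails.

\begin{Corollary}\label{cor:rand}
Let $p\ge2$ and fix $\bC\neq\mathbf 0$. If the entries of $\mathcal A$ are independent and have no atoms, then $\dim O=\infty$ almost surely. Under Assumption~\ref{ass}, no solution then has a second-order stationary read-out, however small $\sigma$ is.
\end{Corollary}

\noindent\textbf{Remark.}
\citet{qiu} derive \eqref{eq:qiu} from their Lemma~1, which asserts short memory whenever $\|\M\|_2<1$. For $p\ge2$ this norm only gives $\|F(\bs)\|_2\le\|\M\|_2\|\bs\|_2^p$, which is not the linear bound required by \citet{zhao}. Cor.~\ref{cor:rand} shows that a small norm does not ensure that an autocovariance exists. Our proofs use neither that lemma nor Thm.~\ref{thm:qiu}.

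\subsection{Discussion}\label{sec:disc}

\noindent\textbf{Thm.~\ref{thm:main} is not vacuous at any degree.}
Take $l=m=1$, standard Gaussian noise, $\bC=\mathbf I_2$, and
\[
F(y,h)=(0,\,g(y,h)),\qquad g(y,h)=a\,y^{p-1}h+b\,y^p,\qquad b\ne0 .
\]
Then $g(G_u(\bs))=au^{p-1}g(\bs)+bu^p$, so $O$ is spanned by $1,y,h,g$. Condition (c) reads $a^2\,\E\eps^{2p-2}<1$. Since $b$ is free, $\|\M\|_2$ can be arbitrarily large.

\medskip
\noindent\textbf{Thm.~\ref{thm:dich} also covers paths that do not explode.}
Take $l=1$, $m=2$, standard Gaussian noise, and
\[
F(y,h_1,h_2)=\tfrac14\,(0,\;yh_1+y^2,\;h_1h_2+y^2).
\]
A scalar recursion $x_t=a_tx_{t-1}+b_t$ with stationary ergodic coefficients has a causal stationary solution if $\E\log|a_t|<0$ and $\E\log^+|b_t|<\infty$ \citep{brandt}. This applies first to $h_1$, with $\|h_1\|_{L^2}<1$, and then to $h_2$. So the chain has a strictly stationary solution. However, the last coordinate of $\Phi_t$ has degree $2(t-1)$ in $u_1$, whereas a lift \eqref{eq:lift} would keep this degree bounded. By Thm.~\ref{thm:dich}, the stationary $h_2$ has no finite moment of positive order.

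\medskip
\noindent\textbf{The initial law must be restricted.}
This is true of Thm.~\ref{thm:qiu} as well. Let $F(y,h)=(0,\zeta h^2)$ with $\zeta=\pm\sigma$ equally likely, and let $h^{(0)}$ be uniform on $\{0,1/\zeta\}$. The hidden state is constant in time, so its autocovariance is not summable, yet \eqref{eq:qiu} fails for small $\sigma$. Even mixing cannot replace admissibility.

\begin{Proposition}[\textbf{Long memory can be stored in the initial state.}]\label{prop:sharp}
Let $p\ge2$, $a\in(0,1)$, $l=1$ and $m=2$, and let Assumption~\ref{ass} hold. There are tensors of arbitrarily small spectral norm with a strictly stationary, square-integrable solution that is mixing in the ergodic-theoretic sense and satisfies
\[
\liminf_{T\to\infty}\;T^{a-2}\,\Var\Big(\sum_{t=1}^Ty^{(t)}\Big)>0 .
\]
In particular, its output has long memory.
\end{Proposition}

The picture is thus the same at every $p\ge2$: long memory is impossible from initial states in $V$, and possible from states outside $V$.

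\section{Discussion and concluding remarks}

Raising the degree of a TP recurrent model does not make it generate long memory from noise. Whenever the second moments stay bounded, the model acts on its reachable states as a linear random-coefficient recursion that contracts in mean square.

The rate $\theta$ depends on the model and may be close to one, so our results do not conflict with good forecasts over a finite horizon. The proof also depends on homogeneity. It does not cover activation functions, the real-degree network of \citet{qiu}, or a bias in the hidden update, since a padded constant coordinate starts outside $V$. Whether an irreducible polynomial chain with such a bias can have long memory is left for future work.

\appendix
\section*{Supplementary material}

\section{Algebraic setting and proofs of Lemmas~\ref{lem:adm} and~\ref{lem:lift}}\label{app:alg}

We use the following standard facts on complex varieties \citep[Chs.~1--3]{mumford}.
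\begin{itemize}
\item If $\Psi:\Cx^a\to\Cx^n$ is polynomial, then $Y=\overline{\Psi(\Cx^a)}$ is irreducible, $\dim Y$ is the largest rank of the Jacobian of $\Psi$, and $\Psi(\Cx^a)$ contains a non-empty Zariski-open subset of $Y$.
\item In an irreducible variety, a proper subvariety has smaller dimension, and a non-empty Zariski-open subset is dense in the Euclidean topology. The smooth points form such a subset.
\end{itemize}

\noindent\textbf{Scaling.}
We write $vw$ for the concatenation of words, so that $G_{vw}=G_w\circ G_v$. For $w=(u_1,\dots,u_t)$ and $\lambda\in\Cx$, let $\lambda\cdot w=(\lambda^pu_1,\lambda^{p^2}u_2,\dots,\lambda^{p^t}u_t)$. Since $F$ is homogeneous, induction gives
\begin{equation}\label{eq:scale}
G_{\lambda\cdot w}(\lambda\bs)=\lambda^{p^t}G_w(\bs).
\end{equation}

\begin{Lemma}\label{lem:V}
We have $V=\overline{\Phi_n(\R^{ln})}=\overline{\Phi_n(\Cx^{ln})}$. Moreover, $G_u(V)\subset V$ and $\lambda V\subset V$ for all $u\in\Cx^l$ and $\lambda\in\Cx$.
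\end{Lemma}

\begin{proof}
The irreducible variety $V_t=\overline{\Phi_t(\Cx^{lt})}$ equals $\overline{\Phi_t(\R^{lt})}$, because $\R^{lt}$ is Zariski dense in $\Cx^{lt}$. Since $\Phi_{t+1}(0,w)=\Phi_t(w)$, we have $V_t\subset V_{t+1}$. Also $V_{t+1}=\overline{\bigcup_uG_u(V_t)}$, so the sequence is constant after its first repetition. Each strict inclusion raises the dimension. Hence $V=V_n=V_{n+1}$, which gives $G_u(V)\subset V$. The last claim follows from \eqref{eq:scale} at $\bs=\mathbf 0$.
\end{proof}

As $V$ is a cone, a polynomial vanishes on $V$ if and only if all its homogeneous components do. We say that a polynomial is \emph{non-zero on $V$} if it does not vanish identically there.

\medskip
\noindent\textbf{Generators.}
For a polynomial $g$ and $\alpha\in\N^l$, define $T_\alpha g=(\partial_{\mathbf y}^\alpha g/\alpha!)\circ F$. By Taylor's formula, $g(G_u(\bs))=\sum_\alpha u^\alpha\,T_\alpha g(\bs)$. If $g$ is homogeneous of degree $d$, then $T_\alpha g$ is zero or homogeneous, with
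\begin{equation}\label{eq:deg}
\deg T_\alpha g=p\,(d-|\alpha|).
\end{equation}
For a list $\bal=(\alpha_1,\dots,\alpha_t)\in\N^{lt}$, put $T_{\bal}=T_{\alpha_t}\cdots T_{\alpha_1}$ and $w^{\bal}=u_t^{\alpha_1}\cdots u_1^{\alpha_t}$. Then
\begin{equation}\label{eq:expand}
g(G_w(\bs))=\sum_{\bal}w^{\bal}\,T_{\bal}g(\bs).
\end{equation}
For a row $f$ of $\bC$, we call $T_{\bal}f$ a \emph{generator of $f$ of length $t$}. The values of a vector-valued polynomial span the same space as its coefficients. So, by \eqref{eq:expand}, $O$ is spanned by $1$ and the generators of the rows.

Consequently, if $\dim O=\infty$, then some row $f$ has the property
\begin{equation}\label{eq:unb}
\text{the generators of $f$ that are non-zero on $V$ have unbounded degrees.}
\end{equation}
By \eqref{eq:deg}, this requires $p\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Case~1 holds because $\Phi_1(\R^l)=\R^l\times\{\mathbf 0\}$. In case~2, $V=\Cx^n$. Case~3 holds because $V_\R=V\cap\R^n$ is closed and contains the chain started at zero.

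In case~4, the complement of $V_\R$ is never reached from zero, so it is $\varphi$-null. Hence $V_\R$ is reached from every state with positive probability. Let $\pi$ be the stationary law and $\mathsf P^t$ the $t$-step kernel. Since $V_\R$ is absorbing,
\[
\pi(V_\R)=\pi(V_\R)+\int_{\R^n\setminus V_\R}\mathsf P^t(\bs,V_\R)\,\pi(d\bs)
\]
for every $t$. This forces $\pi(\R^n\setminus V_\R)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Complete $1$ to a basis of $O$ by generators $z_1,\dots,z_J$. Each $T_\alpha z_i$ is again a generator, so on $V$ it is a real combination of $1,z_1,\dots,z_J$. Summing against $u^\alpha$ gives the first identity. The rows of $\bC$ lie in $O$ and vanish at zero, which gives the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}

Fix a row $f$ with property \eqref{eq:unb}, so that $p\ge2$. For $L\ge1$ define
\[
W_t(L)=\sup\left\{|f(\Phi_t(w))|:\ w\in\Cx^{lt},\ \|w\|_\infty\le L\right\}.
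\]
This is non-decreasing in $t$, because $\Phi_{t+1}(0,w)=\Phi_t(w)$. We show that any moment bounds $W_t(L)$ up to an exponential factor, and then that $W_t(L)$ grows faster than any exponential.

\subsection{A moment controls all bounded complex words}

Let $K_0=(4e)^l$. For $R\ge1$, let $\delta_R>0$ be $(2R)^l$ times the minimum of the noise density on $[-R,R]^l$. The next lemma holds for every $p\ge1$.

\begin{Lemma}\label{lem:step}
For every solution, every polynomial $g$ of degree at most $d$, and all $\kappa>0$, $R\ge1$, $\alpha\in\N^l$ and $t\ge1$,
\[
\|g(\bs^{(t)})\|_{L^\kappa}\ \ge\ \delta_R^{1/\kappa}\,K_0^{-d}\,R^{|\alpha|}\,\|T_\alpha g(\bs^{(t-1)})\|_{L^\kappa}.
\]
\end{Lemma}

\begin{proof}
Let $U$ be uniform on $[-1,1]$. For every $\zeta\in\Cx$,
\[
\E\log|U-\zeta|\ge\log(1+|\zeta|)-\log(4e).
\]
Indeed, if $|\zeta|\le3$, the left side is at least $\E\log|U-\operatorname{Re}\zeta|\ge\E\log|U|=-1$. If $|\zeta|>3$, then $|U-\zeta|\ge(1+|\zeta|)/2$.

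Every coefficient $q_j$ of $q(x)=a\prod_i(x-\zeta_i)$ has modulus at most $|a|\prod_i(1+|\zeta_i|)$. So $\E\log|q(U)|\ge\log|q_j|-d\log(4e)$ whenever $\deg q\le d$. Now let $q=\sum_\alpha q_\alpha x^\alpha$ have $l$ variables and degree at most $d$, and let $\mathbf U$ be uniform on $[-1,1]^l$. Jensen's inequality and the last bound, applied to one variable at a time, give
\[
\|q(\mathbf U)\|_{L^\kappa}\ge\exp\E\log|q(\mathbf U)|\ge K_0^{-d}|q_\alpha|.
\]
Apply this to $q(x)=g(G_{Rx}(\bs))$, for which $q_\alpha=R^{|\alpha|}T_\alpha g(\bs)$. The law of $\eps$ dominates $\delta_R$ times the law of $R\mathbf U$, so
\[
\E|g(G_\eps(\bs))|^\kappa\ge\delta_R\left(K_0^{-d}R^{|\alpha|}\,|T_\alpha g(\bs)|\right)^\kappa .
\]
Finally, integrate over the law of $\bs^{(t-1)}$, which is independent of $\eps^{(t)}$.
\end{proof}

\begin{Lemma}\label{lem:moment}
For all $L\ge1$ and $\kappa>0$ there is $K_1<\infty$ such that $W_t(L)\le K_1^t\,\|f(\bs^{(t)})\|_{L^\kappa}$ for every solution and every $t\ge1$.
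\end{Lemma}

\begin{proof}
By \eqref{eq:expand}, $f(\Phi_t(w))=\sum_{\bal}c_{\bal}w^{\bal}$ with $c_{\bal}=T_{\bal}f(\mathbf 0)$. Suppose $c_{\bal}\ne0$. Being homogeneous, $T_{\bal}f$ is then the constant $c_{\bal}$. Its value at $\bs^{(0)}$ is therefore $c_{\bal}$, whatever the initial law.

Let $d_j=\deg T_{\alpha_j}\cdots T_{\alpha_1}f$ and $S=d_0+\dots+d_{t-1}$. We have $d_0=1$ and $d_t=0$. Summing \eqref{eq:deg} over the $t$ steps gives $S-1=p(S-|\bal|)$, so
\[
S=\frac{p|\bal|-1}{p-1}\le2|\bal| .
\]
Applying Lemma~\ref{lem:step} $t$ times with $R=2LK_0^2$ yields
\[
\|f(\bs^{(t)})\|_{L^\kappa}\ge\delta_R^{t/\kappa}K_0^{-S}R^{|\bal|}|c_{\bal}|\ge\delta_R^{t/\kappa}(2L)^{|\bal|}|c_{\bal}| .
\]
Since $\sum_{\bal\in\N^{lt}}2^{-|\bal|}=2^{lt}$, we conclude that
\[
W_t(L)\le\sum_{\bal}|c_{\bal}|L^{|\bal|}\le\big(2^l\delta_R^{-1/\kappa}\big)^t\,\|f(\bs^{(t)})\|_{L^\kappa}.\qedhere
\]
\end{proof}

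\subsection{Unbounded degrees force superexponential growth}

\begin{Lemma}\label{lem:det}
Under \eqref{eq:unb}, there is $L\ge1$ such that $t^{-1}\log W_t(L)\to\infty$.
\end{Lemma}

\begin{proof}
In this proof, ``generator'' means a generator of $f$.

\medskip
\noindent\textbf{Step 1: a block of noise that causes no further loss of dimension.}
For a word $w$, let $Y_w=\overline{G_w(V)}$. By Lemma~\ref{lem:V}, it is the closure of the image of $G_w\circ\Phi_n$, hence irreducible, and
\begin{equation}\label{eq:Y}
Y_{vw}=\overline{G_w(Y_v)}\subset Y_w .
\end{equation}
Let $\nu_j$ be the largest value of $\dim Y_w$ over words of length $j$. The words of length $j$ with $\dim Y_w<\nu_j$ form a proper algebraic subset, as they are those for which all $\nu_j\times\nu_j$ minors of the Jacobian of $G_w\circ\Phi_n$ vanish identically. By \eqref{eq:Y}, $\nu_j$ is non-increasing. Fix $j_0\ge1$ with $\nu_{j_0}=\nu_{2j_0}=:\nu$, and set $k=2j_0$ and $P=p^k\ge2$.

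Choose $w=w'w''\in\Cx^{lk}$, with $w',w''$ of length $j_0$ and $\|w\|_\infty\le1$, such that:
\begin{enumerate}
\item[(i)] $Y_{w'}$, $Y_{w''}$, $Y_{w'w''}$ and $Y_{w''w'}$ all have dimension $\nu$;
\item[(ii)] whenever $g$ is a generator, $\bal$ has length $k$, and $T_{\bal}g$ is non-zero on $V$, the homogeneous component of $g\circ G_w$ of degree $\deg T_{\bal}g$ is non-zero on $V$.
\end{enumerate}
To see that this is possible, fix $g$ and $\bal$ as in (ii), and a point $\bs\in V$ with $T_{\bal}g(\bs)\ne0$. By \eqref{eq:expand}, the value of that component at $\bs$ is a polynomial in $w$ whose coefficient of $w^{\bal}$ is non-zero. So (i) and (ii) exclude only countably many proper algebraic subsets, whose union has Lebesgue measure zero.

Put $G=G_w$ and $Y=Y_w$. By (i), \eqref{eq:Y} and irreducibility, $Y=Y_{w''}$ and $Y_{w''w'}=Y_{w'}$. Thus $\overline{G_{w'}(Y)}=Y_{w'}$ and $\overline{G_{w''}(Y_{w'})}=Y$, which gives
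\begin{equation}\label{eq:dom}
\overline{G(Y)}=Y .
\end{equation}

Generators of length less than $k$ have degree at most $P$, and all others have the form $T_{\bal}g$ with $g$ a generator and $\bal$ of length $k$. By \eqref{eq:unb} and (ii), the polynomials $g\circ G$ therefore have components of unbounded degrees that are non-zero on $V$. So they span an infinite-dimensional complex space of functions on $V$. Since $G(V)\subset Y$,
\begin{equation}\label{eq:inf}
\text{the generators span an infinite-dimensional complex space of functions on }Y .
\end{equation}

\noindent\textbf{Step 2: a lower bound that is uniform in the number of trajectories.}
Let $\D$ be the open unit polydisc of $\Cx^{ln}$, let $\Psi=G\circ\Phi_n$, and let $B=\Psi(\D)$. The set $B$ is bounded and Zariski dense in $Y$.

By \eqref{eq:dom}, the image of $G\circ\Psi$ is Zariski dense in $Y$. Hence at some point of $\D$ this map has rank $\nu$ and its value is a smooth point of $Y$. By the submersion theorem, $G(B)$ contains a non-empty Euclidean-open subset of $Y$. The image of $\Psi$ is Euclidean dense in $Y$, so it meets this subset. By continuity there are $\eta_0\in\Cx^{ln}$ and $\tau>0$ with
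\[
\Psi(\eta_0+\tau\D)\subset G(B).
\]
Fix $\varrho\ge1$ with $\D\subset\eta_0+\varrho\tau\D$.

For any $N\ge1$ and any polynomial $Q$ on $(\Cx^n)^N$, write $\|Q\|_B=\sup_{B^N}|Q|$. Maps are applied to each of the $N$ arguments, so that $(Q\circ G)(\bs_1,\dots,\bs_N)=Q(G(\bs_1),\dots,G(\bs_N))$. If $Q$ has total degree $d$, then $Q\circ\Psi$ has total degree at most $dp^{n+k}$. A polynomial $q$ in one variable obeys Bernstein's inequality $\max_{|x|\le\varrho}|q|\le\varrho^{\deg q}\max_{|x|\le1}|q|$. Applying it on the complex lines through $(\eta_0,\dots,\eta_0)$ gives
\[
\|Q\|_B\le\varrho^{dp^{n+k}}\sup_{(\eta_0+\tau\D)^N}|Q\circ\Psi|\le\varrho^{dp^{n+k}}\,\|Q\circ G\|_B .
\]
The polynomial $Q\circ G$ has at most $Pd+1\le2^{Pd}$ homogeneous components. So one of them, say $Q'$, satisfies
\begin{equation}\label{eq:low}
\|Q'\|_B\ge c^{\,d}\,\|Q\|_B,\qquad c:=2^{-P}\varrho^{-p^{n+k}} .
\end{equation}
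Set $\Lambda=2/c$ and $L=\Lambda^P$. The numbers $k,c,\Lambda,L$ do not depend on $N$.

\medskip
\noindent\textbf{Step 3: alternating polynomials have large degree.}
Let $D\ge1$ be an integer and $N=2D^n$. By \eqref{eq:inf} there are generators $g_1,\dots,g_N$ that are linearly independent on $Y$, hence on $B$. The polynomial
\[
Q_0(\bs_1,\dots,\bs_N)=\det\big[g_i(\bs_{i'})\big]_{i,i'=1}^N
\]
is homogeneous and alternating, and $\|Q_0\|_B>0$. Define $Q_{j+1}=Q_j'$ recursively by \eqref{eq:low}. Let $d_j=\deg Q_j$ and $S_j=d_0+\dots+d_{j-1}$. Then
\begin{equation}\label{eq:lowj}
\|Q_j\|_B\ge c^{\,S_j}\|Q_0\|_B>0 .
\end{equation}
Composition with $G$ and passage to a homogeneous component both commute with permutations of the arguments. So each $Q_j$ is a non-zero alternating polynomial. In any monomial $\bs_1^{\beta_1}\cdots\bs_N^{\beta_N}$ that occurs in it, the exponents $\beta_i\in\N^n$ are therefore distinct. At most $D^n=N/2$ of them have $|\beta_i|<D$. Hence
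\begin{equation}\label{eq:big}
d_j\ge DN/2\qquad\text{and}\qquad S_j\ge jDN/2 .
\end{equation}

\noindent\textbf{Step 4: an upper bound by rescaling the noise.}
Let $Q$ be homogeneous of degree $d$, and let $(Q\circ G)_{[e]}$ be the component of $Q\circ G$ of degree $e$. By \eqref{eq:scale},
\[
Q\circ G_{\lambda\cdot w}=\sum_{e=0}^{Pd}\lambda^{Pd-e}\,(Q\circ G)_{[e]} .
\]
Fix $j\ge1$ and $X\in B^N$, and apply this identity $j$ times to the polynomial
\[
\Delta(\lambda_1,\dots,\lambda_j,\mu)=\big(Q_0\circ G_{\lambda_1\cdot w}\circ\cdots\circ G_{\lambda_j\cdot w}\big)(\mu X).
\]
Choosing the components of degrees $e_1,\dots,e_j$ in turn produces the monomial $\mu^{e_j}\prod_{i=1}^j\lambda_i^{Pe_{i-1}-e_i}$, where $e_0=d_0$. Different choices give different monomials. So $Q_j(X)$ is exactly the coefficient in $\Delta$ of $\mu^{d_j}\prod_{i=1}^j\lambda_i^{Pd_{i-1}-d_i}$. The total degree of this monomial is
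\[
Pd_0+(P-1)(d_1+\dots+d_{j-1})\ge S_j .
\]
By Cauchy's estimate, $|Q_j(X)|\le\Lambda^{-S_j}\max|\Delta|$, with the maximum taken over the torus $|\lambda_1|=\dots=|\lambda_j|=|\mu|=\Lambda$.

We now bound $\Delta$ on this torus. Each of the $N$ points in $X$ has the form $\Phi_{n+k}(\eta w)$ with $\eta\in\D$. Choose $\lambda_0$ with $\lambda_0^{p^{n+k}}=\mu$. By \eqref{eq:scale}, $\mu\,\Phi_{n+k}(\eta w)=\Phi_{n+k}(\lambda_0\cdot(\eta w))$. So every entry of the determinant $\Delta$ has the form $g_i(\Phi_{n+k+jk}(v))$, where
\[
v=\big(\lambda_0\cdot(\eta w)\big)(\lambda_j\cdot w)\cdots(\lambda_1\cdot w),\qquad \|v\|_\infty\le\Lambda^P=L .
\]
Let $\ell_i$ be the length of $g_i$. By \eqref{eq:expand}, this entry is a coefficient of the polynomial $v'\mapsto f(\Phi_{n+k+jk+\ell_i}(vv'))$, where $v'$ has length $\ell_i$. Cauchy's estimate on the unit torus bounds it by $W_{t_0+jk}(L)$, where $t_0=n+k+\max_i\ell_i$. Therefore
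\begin{equation}\label{eq:upj}
\|Q_j\|_B\le\Lambda^{-S_j}\,N!\;W_{t_0+jk}(L)^N .
\end{equation}

\noindent\textbf{Step 5: comparison.}
Since $c\Lambda=2$, the bounds \eqref{eq:lowj}, \eqref{eq:big} and \eqref{eq:upj} give
\[
W_{t_0+jk}(L)\ge\left(\|Q_0\|_B/N!\right)^{1/N}\,2^{jD/2}\qquad(j\ge1).
\]
As $W_t(L)$ is non-decreasing, $\liminf_tt^{-1}\log W_t(L)\ge D\log2/(2k)$. The integer $D$ is arbitrary, and $k$ and $L$ do not depend on it.
\end{proof}

Since $|f(\bs^{(t)})|\le\|\br^{(t)}\|_2$, Lemmas~\ref{lem:moment} and~\ref{lem:det} together prove Thm.~\ref{thm:dich}.\qed

\section{Proofs of Theorems~\ref{thm:crit} and~\ref{thm:main}}

Suppose that $\dim O=J+1<\infty$, with $J\ge1$ to avoid the trivial case. An admissible solution stays in $V$, so $\bz^{(t)}=\bz(\bs^{(t)})$ obeys
\begin{equation}\label{eq:rca}
\bz^{(t)}=\bA(\eps^{(t)})\,\bz^{(t-1)}+\bb(\eps^{(t)}),\qquad \br^{(t)}=\bH\bz^{(t)} .
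\end{equation}
Condition (c) is unaffected by a change of basis, so we take the $z_i$ to be generators. Repeated use of Lemma~\ref{lem:step} then gives, for every $\kappa>0$,
\begin{equation}\label{eq:transfer}
\sup_t\E\|\br^{(t)}\|_2^\kappa<\infty\quad\Longrightarrow\quad\sup_t\E\|\bz^{(t)}\|_2^\kappa<\infty .
\end{equation}
Let $\Pi_t=\bA(\eps^{(t)})\cdots\bA(\eps^{(1)})$. For a real word $w$ of length $n$, iterating \eqref{eq:lift} gives $\bz(G_w(\bs))=\bA_w\bz(\bs)+\bb_w$ on $V$, where $\bA_w=\bA(u_n)\cdots\bA(u_1)$ and $\bb_w=\bz(\Phi_n(w))$. Let $\omega$ denote a word of $n$ independent copies of $\eps$.

\begin{Lemma}\label{lem:nondeg}
For every $\bx\in\R^J$, the law of $\bA_\omega\bx+\bb_\omega$ gives probability zero to every affine hyperplane.
\end{Lemma}

\begin{proof}
Let $d_i=\deg z_i\ge1$. By \eqref{eq:scale} and the linear independence of $1,z_1,\dots,z_J$, for real $\lambda\ne0$,
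\[
\bb_{\lambda\cdot w}[i]=\lambda^{p^nd_i}\,\bb_w[i],\qquad
\bA_{\lambda\cdot w}[i,j]=\lambda^{p^nd_i-d_j}\,\bA_w[i,j].
\]
Take $\bv\in\R^J\setminus\{\mathbf 0\}$ and let $d=\max\{d_i:\bv[i]\ne0\}$. As $\lambda\to\infty$,
\[
\lambda^{-p^nd}\;\bv^\top(\bA_{\lambda\cdot w}\bx+\bb_{\lambda\cdot w})\longrightarrow\sum_{i:\,d_i=d}\bv[i]\,z_i(\Phi_n(w)).
\]
The limit is non-zero for some real $w$, since $\Phi_n(\R^{ln})$ is Zariski dense in $V$. So $w\mapsto\bv^\top(\bA_w\bx+\bb_w)$ is a non-constant polynomial. Its level sets are Lebesgue null, and $\omega$ has a density.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:crit}]
The implication (b)$\Rightarrow$(a) is immediate.

\medskip
\noindent(a)$\Rightarrow$(c). Thm.~\ref{thm:dich} gives $\dim O<\infty$, and \eqref{eq:transfer} shows that $\bz^{(t)}$ is bounded in $L^2$.

The set of $\bx\in\R^J$ for which $\bA(\eps)\bx+\bb(\eps)$ is square integrable is an affine subspace. It contains $\bz^{(n)}$ almost surely, by Fubini's theorem applied to $\bz^{(n+1)}$. By Lemma~\ref{lem:nondeg}, applied conditionally on $\bz^{(0)}$, it is all of $\R^J$. So $\bb(\eps)$ and $\bA(\eps)$ are square integrable. By independence, so are $\bb_\omega$ and $\bA_\omega$.

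Let $\bar\bz_t$ and $\Sigma_t$ be the mean and covariance of $\bz^{(t)}$. The matrix $\Cov(\bA_\omega\bx+\bb_\omega)$ is continuous in $\bx$, and it is positive definite by Lemma~\ref{lem:nondeg}. Since the means are bounded, there is $\gamma>0$ with $\Cov(\bA_\omega\bar\bz_t+\bb_\omega)\succeq\gamma\mathbf I$ for all $t$. With $\omega=(\eps^{(t+1)},\dots,\eps^{(t+n)})$, write
\[
\bz^{(t+n)}=\bA_\omega(\bz^{(t)}-\bar\bz_t)+(\bA_\omega\bar\bz_t+\bb_\omega).
\]
The first term has mean zero given $\omega$, so the two terms are uncorrelated. Hence
\[
\Sigma_{t+n}\succeq\E[\bA_\omega\Sigma_t\bA_\omega^\top]+\gamma\mathbf I .
\]
Iterating and taking traces gives $\operatorname{tr}\Sigma_{jn}\ge\gamma\sum_{i=0}^{j-1}\E\|\Pi_{in}\|_F^2$. The left side is bounded, so $\E\|\Pi_{in}\|_F^2\to0$. Therefore
\[
\big(\E[\bA(\eps)\otimes\bA(\eps)]\big)^{in}=\E[\Pi_{in}\otimes\Pi_{in}]\to\mathbf 0\qquad(i\to\infty),
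\]
and the spectral radius is less than one.

\medskip
\noindent(c)$\Rightarrow$(b). The number $\E\|\Pi_t\|_F^2$ is a fixed sum of entries of $(\E[\bA(\eps)\otimes\bA(\eps)])^t$. So, for some $K_2<\infty$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:contract}
\E\|\Pi_t\|_F^2\le K_2\,\theta^{2t}.
\end{equation}
Extend the noise to all $t\in\mathbb Z$. By \eqref{eq:contract} and independence, the terms of
\[
\bz_*^{(t)}=\sum_{j\ge0}\bA(\eps^{(t)})\cdots\bA(\eps^{(t-j+1)})\,\bb(\eps^{(t-j)})
\]
have $L^2$ norms at most a constant times $\theta^j$. The sum of the first $T$ terms is the lift, at time $t$, of the chain started at zero at time $t-T$. Taking $T=t$ proves (b).

\medskip
Finally, let $\bC=\mathbf I_n$ and assume (c). The process $\bH\bz_*^{(t)}$ is strictly stationary, square integrable, and independent of the future noise. It is the $L^2$ limit of chains started at zero in the remote past. So it obeys Eq.~\eqref{eq:model}, by continuity of $F$, and it lies in $V$. Conversely, any such solution satisfies (a).
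\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By Thm.~\ref{thm:crit}, \eqref{eq:rca} and \eqref{eq:contract} hold, and by \eqref{eq:transfer}, $\bz^{(t)}$ is bounded in $L^2$. Write
\begin{equation}\label{eq:split}
\bz^{(t+k)}=\Pi\,\bz^{(t)}+\bz',
\end{equation}
where $(\Pi,\bz')$ depends only on $\eps^{(t+1)},\dots,\eps^{(t+k)}$, and $\Pi$ has the law of $\Pi_k$. The variable $\psi(\bH\bz')$ is independent of $\br^{(t)}$, so subtracting it from $\psi(\br^{(t+k)})$ does not change the covariance. The difference has modulus at most $\|\bH\|_2\|\Pi\|_F\|\bz^{(t)}\|_2$. Also $\Var\phi(\br^{(t)})\le\E\|\br^{(t)}\|_2^2$. By the Cauchy--Schwarz inequality and independence,
\[
\left|\Cov\left(\phi(\br^{(t)}),\psi(\br^{(t+k)})\right)\right|^2\le\E\|\br^{(t)}\|_2^2\cdot\|\bH\|_2^2\cdot K_2\theta^{2k}\cdot\E\|\bz^{(t)}\|_2^2 .
\]
This proves \eqref{eq:decay}. A second-order stationary read-out has bounded second moments. Taking coordinate functions for $\phi$ and $\psi$ shows that its autocovariance is absolutely summable.
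\end{proof}

\section{Proofs of the corollaries and of Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Cor.~\ref{cor:heavy}]
We use the following theorem of \citet{bougerol}. Consider $X_t=A_tX_{t-1}+B_t$ in $\R^J$, with i.i.d.\ coefficients such that $\E\log^+\|A_1\|$ and $\E\log^+\|B_1\|$ are finite. Suppose that no proper affine subspace is almost surely mapped into itself. If there is a strictly stationary solution with $X_t$ independent of the coefficients after time $t$, then $\inf_tt^{-1}\E\log\|A_t\cdots A_1\|<0$.

By Thm.~\ref{thm:dich}, the lift \eqref{eq:rca} exists, and by \eqref{eq:transfer} the laws of $\bz^{(t)}$ are tight. The chain \eqref{eq:rca} is Feller, so any weak limit point of the time averages of these laws is invariant. This provides the stationary solution. Lemma~\ref{lem:nondeg} excludes proper invariant affine subspaces. The coefficients are polynomials in $\eps$, so they have a finite moment of some positive order.

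Hence $\E\log\|\Pi_{t_1}\|_2<0$ for some $t_1$. Since $(x^\delta-1)/\delta$ decreases to $\log x$ as $\delta\downarrow0$, we have $\E\|\Pi_{t_1}\|_2^\delta<1$ for some $0<\delta\le\min(1,\kappa)$ with $\E\|\bA(\eps)\|_2^\delta<\infty$. By submultiplicativity, $\E\|\Pi_k\|_2^\delta$ decays exponentially. Now use \eqref{eq:split} and $|\psi(\bx)-\psi(\bx')|\le2\|\bx-\bx'\|_2^\delta$. The covariance in \eqref{eq:decay} has modulus at most $4\|\bH\|_2^\delta\,\E\|\Pi_k\|_2^\delta\,\E\|\bz^{(t)}\|_2^\delta$, and the last factor is bounded in $t$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:rand}]
Averaging over index shifts does not change the map, so $F(\bs)=\mathcal A\cdot\bs^{\otimes p}$. Let $f$ be a non-zero row of $\bC$, let $\mathbf e_1$ be the first unit vector, and let $F^t$ be the $t$-th iterate of $F$. For $t\ge1$, the number $f(F^t(\mathbf e_1))$ is a polynomial in the entries of $\mathcal A$. It is not the zero polynomial: take $F(\bs)=\bs[1]^p\,\bv$ with $\bv[1]\ne0$ and $f(\bv)\ne0$.

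A non-zero polynomial in independent atomless variables is almost surely non-zero, by induction on the number of variables. So, almost surely, the functions $f\circ F^t\in O$ restrict to non-zero monomials of the distinct degrees $p^t$ on the line $\R\mathbf e_1\subset V$. Thus $\dim O=\infty$, and Thm.~\ref{thm:dich} applies.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
Identify the hidden space with $\Cx$, and let
\[
F(y,h)=\gamma^{1-p}\,(\operatorname{Re}(h^p),\;h^p),\qquad\gamma>0 .
\]
The spectral norm of its tensor tends to zero as $\gamma\to\infty$. We use the usual base-$p$ coding of the map $h\mapsto h^p$ on a circle.

Let $\{\xi_t\}$ be the $0$--$1$ indicator sequence of a stationary renewal process, independent of the noise, whose gaps $\tau$ satisfy $\Pr(\tau>j)=(j+1)^{-1-a}$ for $j\in\N$. The gap law is aperiodic with finite mean, so $\{\xi_t\}$ is mixing. With one more independent noise term $\eps^{(0)}$, define for $t\ge0$
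\[
\vartheta_t=\sum_{j\ge1}\xi_{t+j}\,p^{-j},\qquad h^{(t)}=\gamma e^{2\pi\mathrm i\vartheta_t},\qquad y^{(t)}=\gamma\cos(2\pi\vartheta_t)+\eps^{(t)} .
\]
Since $p\vartheta_{t-1}=\xi_t+\vartheta_t$, this is a solution. It is strictly stationary and square integrable, and it is mixing as a factor of a product of two mixing processes.

The event $(\xi_1,\xi_2)=(0,1)$ has positive probability and implies $0<\vartheta_0\le1/2$. So $\bar c=\E\cos(2\pi\vartheta_0)<1$. The event $\xi_1=\dots=\xi_{2T}=0$ has probability $\sum_{j\ge2T}\Pr(\tau>j)/\E\tau$, which is at least a positive constant times $T^{-a}$. On this event, $0\le\vartheta_t\le p^{-T}$ for $1\le t\le T$, so for large $T$
\[
\sum_{t=1}^T\big(\cos(2\pi\vartheta_t)-\bar c\big)\ge(1-\bar c)\,T/2 .
\]
The variance of this sum is therefore at least a positive constant times $T^{2-a}$. The independent noise only adds variance. An absolutely summable autocovariance would bound $\Var(\sum_{t\le T}y^{(t)})$ by a constant times $T$, so the output has long memory.
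\end{proof}

\end{document}
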